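\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\GSA}{GSA}
\DeclareMathOperator{\sign}{sign}

\title{The exact asymptotics of $L_1$-approximation degree\\ via Gaussian surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
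Pesenti, Slot and Wiedmer (2026) proved that a concept of Gaussian surface area $\Gamma$ can be approximated to $L_1$-error $\e$ in degree $O(\log(1/\e)\,\Gamma^2/\e^2)$. We replace this bound by an asymptotic identity. For every measurable concept, the least degree is $(\pi^2\Gamma^2/2+o(1))/\e^2$ as $\e\to0$, where $\Gamma$ is its measure-theoretic Gaussian surface area. In particular, surface area gives a matching lower bound for each individual concept. For concepts with algebraic boundary, we prove the upper bound with the same sharp constant and a remainder that does not depend on the dimension. It follows that the worst-case degree for degree-$k$ polynomial threshold functions, over all dimensions, is $(\pi/4+o(1))k^2/\e^2$. We also show that the convergence cannot be uniform over all concepts of a given surface area.
\end{abstract}

\section{Introduction}
An \emph{agnostic learner}~\cite{KSS} for a class $\cC$ of concepts $f:\R^n\to\{\pm1\}$ receives independent, arbitrarily labeled examples. It must return a hypothesis whose error exceeds that of the best concept in $\cC$ by at most $\e$. We consider examples drawn from the standard Gaussian distribution $\mathcal N_n$. The complexity of the problem is then controlled by the quantities
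\[
\Err_d(f)=\min_{\deg p\le d}\E_{x\sim\mathcal N_n}|f(x)-p(x)|,\qquad
d_\e(f)=\min\{d:\Err_d(f)\le\e\},\qquad d_\e(\cC)=\sup_{f\in\cC}d_\e(f).
\]

\subsubsection*{Polynomial regression and its optimality}
The $L_1$-regression algorithm of~\cite{KKMS} learns $\cC$ in time $n^{O(d)}\mathrm{poly}(1/\e)$ for $d=d_\e(\cC)$. There is a converse in the statistical query (SQ) model~\cite{DKPZ}. Fix $f:\R^m\to\{\pm1\}$ and $\e>0$, and let $\cC_f$ consist of the concepts $x\mapsto f(Ax)$ on $\R^n$ with $AA^\top=I_m$. For large $n$, an agnostic SQ learner for $\cC_f$ needs either $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(d_{2\e}(f))}$. The degree sits in the exponent of both bounds, so a constant factor in the degree changes them by a power.

\subsubsection*{Known bounds in terms of surface area}
Klivans, O'Donnell and Servedio~\cite{KOS} proved $d_\e(f)=O(\Gamma^2/\e^4)$ for concepts whose Gaussian surface area (GSA) is at most $\Gamma$. Pesenti, Slot and Wiedmer~\cite[Theorem 1.1]{PSW} improved this to
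\begin{equation}\label{eq:PSW}
d_\e(f)=O\big(\log(1/\e)\cdot\Gamma^2/\e^2\big).
\end{equation}
For halfspaces the order is known to be $1/\e^2$~\cite{Gan,DKN}, and~\eqref{eq:PSW} is tight up to the logarithm for certain polynomial threshold functions (PTFs)~\cite{DKPZ}. For a general concept, however, the noise-sensitivity lower bound of~\cite{DKPZ} only reaches order $\Gamma/\e$. So~\eqref{eq:PSW} could be far from the truth for a given concept, and for PTFs it does not identify the leading term.

\subsubsection*{The exact degree}
We show that surface area determines the leading term of $d_\e(f)$ for \emph{every} concept, and we compute it. We also compute the leading term of $d_\e(\cC)$ for PTFs and for functions of halfspaces, where the supremum runs over all dimensions. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
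\hline
\textbf{concepts}&\textbf{LB}~\cite{DKPZ}&\textbf{UB}~\cite{PSW}&\textbf{this work}\\
\hline
any fixed $f$, $\Per(f)=\Gamma$&$\tilde\Omega(\Gamma/\e)$&$\tilde O(\GSA(f)^2/\e^2)$&$(\frac{\pi^2}2+o(1))\,\Gamma^2/\e^2$\\
degree-$k$ PTFs&$\Omega(k^2/\e^2)$&$\tilde O(k^2/\e^2)$&$(\frac\pi4+o(1))\,k^2/\e^2$\\
intersections of $k$ halfspaces&$\tilde\Omega(\sqrt{\log k}/\e)$&$\tilde O(\log k/\e^2)$&$(\frac{\pi^2}2+o(1))\,\Gamma_k^2/\e^2$\\
\hline
\end{tabular}
\caption{Earlier lower and upper bounds on $d_\e$, and its asymptotics as $\e\to0$. Here $\Gamma_k=\Theta(\sqrt{\log k})$ is the supremum of the surface areas of intersections of $k\ge2$ halfspaces, see~\cite{KOS}.}\label{tab}
\end{table}

\subsection{Main results}
Let $\varphi$ be the density of $\mathcal N_n$ and let $K=\{f=1\}$. In~\cite{KOS,PSW}, $\GSA(f)$ is the limit of $\mathcal N_n(K_\delta\setminus K)/\delta$ as $\delta\to0$, where $K_\delta$ is the $\delta$-neighborhood of $K$. This number can change when $f$ is modified on a null set, while $\Err_d(f)$ cannot. An identity therefore needs the measure-theoretic form of the surface area, the \emph{Gaussian perimeter}
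\[
\Per(f)=\tfrac12V(f),\qquad\text{where}\quad V(u)=\int\varphi\,d|Du|.
\]
Here $Du$ is the distributional gradient, and $V(u)=\infty$ if it is not a Radon measure. One always has $\Per(f)\le\GSA(f)$ (Section~\ref{sec:per}), with equality for instance for convex bodies. So all our upper bounds also hold with $\GSA$ in place of $\Per$.

\begin{theorem}\label{thm:main}
For every measurable $f:\R^n\to\{\pm1\}$ we have, in $[0,\infty]$,
\[
\lim_{d\to\infty}\sqrt d\,\Err_d(f)=\frac{\pi}{\sqrt2}\Per(f),
\qquad\text{and hence}\qquad
\lim_{\e\to0}\e^2d_\e(f)=\frac{\pi^2}2\Per(f)^2 .
\]
\end{theorem}

Our second theorem gives the sharp constant at finite degree. Say that $f$ has a \emph{boundary of degree $k$} if it is locally constant outside the zero set of a nonzero polynomial of degree at most $k$. This covers degree-$k$ PTFs and all Boolean functions of $k$ halfspaces.

\begin{theorem}\label{thm:alg}
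There is an absolute constant $C$ such that, for all $n,k,d\ge1$ and every $f:\R^n\to\{\pm1\}$ with a boundary of degree $k$,
\[
\sqrt d\,\Err_d(f)\le\frac{\pi}{\sqrt2}\Per(f)+Ck^Cd^{-1/400}.
\]
\end{theorem}

One step in the proof of Theorem~\ref{thm:main} is a bound with an unspecified constant. It holds for all concepts and degrees, so it implies~\eqref{eq:PSW} in the whole range of parameters.

\begin{proposition}\label{prop:unif}
There is an absolute constant $C$ such that $\Err_d(f)\le C\Per(f)/\sqrt{d+1}$ for all $n\ge1$, $d\ge0$ and measurable $f:\R^n\to\{\pm1\}$.
\end{proposition}

The two theorems together determine the worst case over a class.

\begin{corollary}
Fix $k$. Let $\cC$ be a class of concepts with boundaries of degree $k$, in any number of variables, and let $\Gamma=\sup_{f\in\cC}\Per(f)$. Then $\e^2d_\e(\cC)\to\pi^2\Gamma^2/2$ as $\e\to0$. For degree-$k$ PTFs, and for Boolean functions of $k$ halfspaces, the limit is $\pi k^2/4$.
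\end{corollary}
\begin{proof}
Theorem~\ref{thm:alg} gives the upper bound. Theorem~\ref{thm:main}, applied to a concept with perimeter close to $\Gamma$, gives the lower bound. Kane's bound~\cite{Kane}, recalled in~\eqref{eq:kane}, shows $\Gamma\le k/\sqrt{2\pi}$. It is attained by $\sign(x_1\cdots x_k)$, which lies in both classes up to a null set.
\end{proof}

Inserting Theorem~\ref{thm:main} into the results of~\cite{KKMS,DKPZ} quoted above shows that learning via surface area is optimal concept by concept.

\begin{corollary}
Fix $f$ with $0<\Gamma=\Per(f)<\infty$ and a sufficiently small $\e>0$. As $n\to\infty$, the class $\cC_f$ is agnostically learnable in time $n^{O(\Gamma^2/\e^2)}$, and every SQ learner needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(\Gamma^2/\e^2)}$.
\end{corollary}

\subsubsection*{The limits of uniformity}
The speed of convergence in Theorem~\ref{thm:main} depends on $f$. Since $\sqrt{2\pi}>\pi/\sqrt2$, the next result shows that this cannot be avoided, so Theorem~\ref{thm:alg} needs some hypothesis besides a bound on the perimeter.

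\begin{proposition}\label{prop:ex}
For each $\Gamma>0$ and all large $d$, there is a concept $f_d$, in a dimension depending on $d$, with $\Per(f_d)\le\Gamma+o(1)$ and $\Err_d(f_d)\ge\sqrt{2\pi}\,\Gamma/\sqrt{d+1}$.
\end{proposition}
We do not determine the best constant in Proposition~\ref{prop:unif}.

\subsection*{Outline}
Section~\ref{sec:prelim} collects the analytic tools. Sections~\ref{sec:main} and~\ref{sec:alg} prove Theorems~\ref{thm:main} and~\ref{thm:alg}, and can be read independently. Section~\ref{sec:comp} relates the arguments to earlier work. The appendix proves two lemmas and Proposition~\ref{prop:ex}.

\section{Hermite analysis, perimeter and band-limited functions}\label{sec:prelim}
The norms $\|\cdot\|_p$ are Gaussian, while $L_p(\R)$ refers to Lebesgue measure. We write $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$, and $G_R=R^nG(R\,\cdot)$ for a kernel $G$ on $\R^n$. Allowing complex coefficients makes $\Err_d$ a seminorm on complex functions, with $\Err_d\le\|\cdot\|_1$. It does not change $\Err_d$ on real functions. Adding dummy variables does not change $\Err_d$ either, because they can be integrated out.

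\subsection{The Ornstein--Uhlenbeck semigroup}
Let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$. Comparing $uv$ with $\Pi u\cdot\Pi v$, for $\Pi=\Pi_{\lfloor d/2\rfloor}$, gives
\begin{equation}\label{eq:prod}
\Err_d(uv)\le\|u-\Pi u\|_2\|v\|_2+\|u\|_2\|v-\Pi v\|_2 .
\end{equation}
The operator $L=-\Delta+x\cdot\nabla$ multiplies the $j$-th Hermite level by $j$. The semigroup $P_t=e^{-tL}$ is given by $P_tu(x)=\E u(e^{-t}x+\sqrt{1-e^{-2t}}\,Y)$ with $Y\sim\mathcal N_n$. For real $u$ with $|u|\le1$, we have the standard estimates (see~\cite{Led})
\begin{equation}\label{eq:semi}
|\nabla P_tu|\le(2t)^{-1/2},\qquad V(P_tu)\le V(u),\qquad\|u-P_tu\|_1\le\sqrt{2t}\,V(u).
\end{equation}
Since $(x+x^2)e^{-2x}\le1-e^{-x}$ for $x\ge0$, the Hermite expansion also gives
\begin{equation}\label{eq:energy}
t\|\nabla P_tu\|_2^2+t^2\|LP_tu\|_2^2\le\langle u,u-P_tu\rangle\le\|u-P_tu\|_1 .
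\end{equation}

\subsection{Gaussian perimeter}\label{sec:per}
If $\GSA(f)<\infty$, then $\overline K\setminus K$ is null, so the functions $(1-\operatorname{dist}(\cdot,K)/\delta)_+$ tend to $\one_K$ almost everywhere. Their variations are at most $\mathcal N_n(K_\delta\setminus K)/\delta$. Lower semicontinuity of $V$ gives $\Per(f)\le\GSA(f)$.

\begin{fact}[{\cite[Theorem 3.59 and Section 3.11]{AFP}}]\label{fact}
Let $K=\{f=1\}$ have locally finite perimeter, and write $D\one_K=v\mu$ with $\mu\ge0$ and $|v|=1$, so that $\Per(f)=\int\varphi\,d\mu$.
\begin{enumerate}
\item[(a)] For $\mu$-almost every $z$, as $R\to\infty$, the functions $f(z+\cdot/R)$ converge locally in $L_1$ to $\sign\langle v(z),\cdot\rangle$, and the measures $\mu_{z,R}(A)=R^{n-1}\mu(z+A/R)$ converge vaguely to $\cH^{n-1}$ on $v(z)^\perp$.
\item[(b)] Let $|e|=1$. For almost every $y\in e^\perp$, the restriction of $f$ to $y+\R e$ agrees almost everywhere with a step function having a locally finite jump set $J_y$. For every open set $O$,
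\[
\int_{e^\perp}\sum_{z\in J_y\cap O}\varphi(z)\,dy=\int_O|\langle v,e\rangle|\,\varphi\,d\mu .
\]
\end{enumerate}
\end{fact}

\subsection{Band-limited functions}
The factor $\pi$ in Theorem~\ref{thm:main} is the error of the best $L_1(\R)$-approximation of $\sign$ with frequencies in $[-1,1]$. We denote the classical error function by $h$.

\begin{fact}[{\cite[Section 2]{Vaa}, rescaled}]\label{fact:h}
Let $m(\xi)=\frac{\pi\xi}2\cot\frac{\pi\xi}2$ for $|\xi|\le1$, and $m(\xi)=0$ otherwise. There is an odd function $h:\R\to\R$ with
\[
\hat h(\xi)=\frac{2(1-m(\xi))}{i\xi},\qquad|h(x)|\le\frac C{1+x^2},\qquad\int_\R|h|=\pi .
\]
\end{fact}

\begin{lemma}[see Appendix~\ref{app:smooth}]\label{lem:smooth}
For every $\eta>0$ there are real Schwartz functions $w,g$ on $\R$ such that
\begin{enumerate}
\item[(a)] $w$ is even, $\int w=1$, $\hat w$ is supported in $(-1,1)$, and $\int|\sign-w*\sign|\le\pi+\eta$;
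\item[(b)] $|g|\le1$, $\hat g=0$ on $[-1,1]$, and $\int g\cdot\sign\ge\pi-\eta$.
\end{enumerate}
\end{lemma}

The factor $\sqrt2$ arises because, in $L_1$, degree $d$ corresponds to frequency $\sqrt{2d}$.

\begin{lemma}[see Appendix~\ref{app:freq}]\label{lem:freq}
Fix $n$ and $\eta\in(0,1)$. There is $c>0$ such that, for all large $d$,
\begin{enumerate}
\item[(a)] $\Err_d(e^{i\langle\xi,\cdot\rangle})\le e^{-cd}$ whenever $|\xi|\le(1-\eta)\sqrt{2d}$;
\item[(b)] $\int_{|\xi|\ge(1+\eta)\sqrt{2d}}|\widehat{p\varphi}(\xi)|\,d\xi\le e^{-cd}\|p\|_1$ whenever $\deg p\le d$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We first prove Proposition~\ref{prop:unif}, which lets us discard the part of $K$ far from the origin. We then reduce the upper bound to Lemma~\ref{lem:smooth}(a) by blowing up the boundary, and the lower bound to Lemma~\ref{lem:smooth}(b) by restricting to lines.

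\subsection{Proof of Proposition~\ref{prop:unif}}
Assume $V(f)<\infty$. It suffices to show $\Err_{2d}(f)\le CV(f)/\sqrt{d+1}$. Fix a smooth $\Theta:\R\to[0,\pi]$ with $|\Theta'|\le4$, equal to $\pi$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$. Starting from $f_0=f$, we alternately smooth and round:
\[
t_j=\frac{64^j}{d+1},\qquad u_j=P_{t_j}f_{j-1},\qquad\theta_j=\Theta(u_j),\qquad f_j=\cos\theta_j\qquad(j\ge1).
\]
By~\eqref{eq:semi}, $V(f_j)\le4^jV(f)$ and $\|u_j-f_{j-1}\|_1\le b_j:=32^jV(f)/\sqrt{d+1}$. Thus the set
\[
B_j=\bigcup_{i\le j}\{|u_i-f_{i-1}|>\tfrac12\}
\]
has probability at most $3b_j$. Outside $B_j$, induction gives $\theta_1=\dots=\theta_j=\arccos f\in\{0,\pi\}$. In particular, $\|f-f_1\|_1\le6b_1$.

For $j\ge1$, write $f_j-f_{j+1}=2v_+v_-$ with $v_\pm=\sin\frac{\theta_{j+1}\pm\theta_j}2$. Both factors vanish outside $B_{j+1}$, so $\|v_\pm\|_2^2\le3b_{j+1}$. The chain rule gives $|Lv_\pm|\le C\sum_{i=j}^{j+1}(|Lu_i|+|\nabla u_i|^2)$. By~\eqref{eq:energy} and the gradient bound in~\eqref{eq:semi}, it follows that $\|Lv_\pm\|_2^2\le Cb_{j+1}/t_j^2$. As $\|v-\Pi_dv\|_2\le\|Lv\|_2/(d+1)$, inequality~\eqref{eq:prod} yields
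\[
\Err_{2d}(f_j-f_{j+1})\le\frac{Cb_{j+1}}{t_j(d+1)}\le C'2^{-j}\frac{V(f)}{\sqrt{d+1}} .
\]
Finally, $\Err_0(f_j)\le4\|u_j-\E u_j\|_2\le4e^{-t_j}\to0$. Summing over $j$ completes the proof.\qed

\subsection{The upper bound}
Assume $\Per(f)<\infty$. For a large centered ball $B$, the Gaussian perimeter of $K\setminus B$ is arbitrarily small, and that of $K\cap B$ exceeds $\Per(f)$ by an arbitrarily small amount. By Proposition~\ref{prop:unif}, we may therefore assume that $K$ is bounded. Then $\mu=|D\one_K|$ is finite, and we may assume $\mu\ne0$.

Fix $\eta\in(0,1)$, let $R=(1-\eta)\sqrt{2d}$, and take $w$ from Lemma~\ref{lem:smooth}. Define a radial Schwartz function $W$ on $\R^n$ by $\hat W(\xi)=\hat w(|\xi|)$. All its one-dimensional marginals equal $w$. The Fourier transform of $f*W_R+1=2\one_K*W_R$ is bounded uniformly in $R$ and supported in $\{|\xi|\le R\}$. By Fourier inversion and Lemma~\ref{lem:freq}(a), $\Err_d(f*W_R)=O(R^ne^{-cd})$. Put $\rho=|\sign-w*\sign|$. It remains to prove
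\begin{equation}\label{eq:blow}
\limsup_{R\to\infty}R\,\|f-f*W_R\|_1\le\Per(f)\int_\R\rho ,
\end{equation}
because then $\limsup\sqrt d\,\Err_d(f)\le\frac{\pi+\eta}{(1-\eta)\sqrt2}\Per(f)$, and $\eta$ is arbitrary.

The kernel $G(y)=\varphi(y)+2\int_0^1t^{-n}|y/t|\,|W(y/t)|\,dt$ is radial, positive, integrable and lower semicontinuous. Integrating the gradient along segments, first for mollifications of $f$, gives $R|f-f*W_R|\le G_R*\mu$ almost everywhere. So $R|f-f*W_R|=\chi_R\cdot(G_R*\mu)$ with $0\le\chi_R\le1$, and by Fubini's theorem,
\begin{equation}\label{eq:fub}
R\,\|f-f*W_R\|_1=\int\!\!\int G(y)\,\chi_R(z+y/R)\,\varphi(z+y/R)\,dy\,d\mu(z).
\end{equation}
Fix $z$ as in Fact~\ref{fact}(a) and let $v=v(z)$. For almost every $y$,
\[
\chi_R(z+y/R)=\frac{|f-f*W_R|(z+y/R)}{(G*\mu_{z,R})(y)} .
\]
The numerator tends to $\rho(\langle v,y\rangle)$ locally in measure. The lower limit of the denominator is at least $\bar G(\langle v,y\rangle)$, where $\bar G$ is the one-dimensional marginal of $G$. By the reverse Fatou lemma, applied along almost everywhere convergent subsequences, the upper limit of the inner integral in~\eqref{eq:fub} is at most
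\[
\varphi(z)\int G(y)\frac{\rho(\langle v,y\rangle)}{\bar G(\langle v,y\rangle)}\,dy=\varphi(z)\int_\R\rho .
\]
The inner integrals are uniformly bounded and $\mu$ is finite. A second application of the reverse Fatou lemma proves~\eqref{eq:blow}.\qed

\subsection{The lower bound}
Pass to a sequence of degrees along which $\sqrt d\,\Err_d(f)$ tends to its lower limit, which we may assume finite. Let $p=p_d$ be a best approximation, so $\|p\|_1\le2$. Fix $\eta\in(0,1)$ and now let $R=(1+\eta)\sqrt{2d}$. Lemma~\ref{lem:freq}(b) and Fourier inversion give
\begin{equation}\label{eq:tail}
\int_{|\xi|\ge R}|\widehat{p\varphi}|\le2e^{-cd},\qquad\sup|p\varphi|=O(R^n).
\end{equation}

\emph{Step 1: $K$ has locally finite perimeter.} Let $\Phi$ be a real Schwartz function with $\hat\Phi=1$ on the unit ball. By~\eqref{eq:tail}, $p\varphi-\Phi_R*(p\varphi)=O(e^{-cd})$ uniformly. Also $\int|f\varphi-p\varphi|=O(1/R)$. So on any fixed ball $B$, the function $u=(\Phi_R*(f\varphi))/\varphi$ satisfies $\int_B|u-f|=O(1/R)$ and $|\nabla u|=O(R)$. Clip $2u$ to $[-1,1]$. The resulting functions tend to $f$ in $L_1(B)$. Their gradients are $O(R)$ and vanish outside $\{|u|\le\frac12\}$, a set of volume $O(1/R)$ in $B$. By lower semicontinuity, $f$ has bounded variation in $B$.

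\emph{Step 2: the cost of one jump.} Fix a unit vector $e$, a line $y+\R e$ as in Fact~\ref{fact}(b), and $z\in J_y$. Take $g$ from Lemma~\ref{lem:smooth}. By dominated convergence,
\[
R\int(f\varphi)(z+te)\,g(Rt)\,dt\longrightarrow\pm\varphi(z)\int g\cdot\sign .
\]
On the other hand,
\[
R\int(p\varphi)(z+te)\,g(Rt)\,dt=(2\pi)^{-n}\int\widehat{p\varphi}(\xi)\,e^{i\langle\xi,z\rangle}\,\hat g(-\langle\xi,e\rangle/R)\,d\xi\longrightarrow0
\]
by~\eqref{eq:tail}, since the last integrand vanishes for $|\xi|\le R$. For fixed $r>0$, the range $|t|>r$ contributes $o(1)$ to both integrals over $t$, by~\eqref{eq:tail} and the rapid decay of $g$. As $|g|\le1$, we obtain
\[
\liminf R\int_{-r}^r(|f-p|\varphi)(z+te)\,dt\ge(\pi-\eta)\varphi(z).
\]

\emph{Step 3: summing over the boundary.} Let $O$ be open. Apply Step 2 to disjoint intervals in $O$ around any finite number of points of $J_y\cap O$. Fatou's lemma in $y$ and Fact~\ref{fact}(b) then give
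\begin{equation}\label{eq:local}
\liminf R\int_O|f-p|\varphi\ge(\pi-\eta)\int_O|\langle v,e\rangle|\,\varphi\,d\mu .
\end{equation}
Let $\Gamma<\Per(f)$. Partition the unit sphere into finitely many small Borel sets and use inner regularity of $\mu$. This gives finitely many disjoint compact sets $A_i$ and unit vectors $e_i$ with $\langle v,e_i\rangle\ge1-\eta$ on $A_i$ and $\sum_i\int_{A_i}\varphi\,d\mu\ge\Gamma$. Summing~\eqref{eq:local} over disjoint open neighborhoods of the $A_i$ yields $\liminf R\,\Err_d(f)\ge(\pi-\eta)(1-\eta)\Gamma$. Let $\eta\to0$ and $\Gamma\to\Per(f)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}
The blow-up argument gives no control of the dimension. It also ignores sheets of the boundary that lie within $1/\sqrt d$ of each other. Here we use auxiliary Gaussian variables to give each sheet its own signed distance $s_j$, and show that noise acts on $s_j$ like one-dimensional Brownian motion. Each sheet can then be treated with Fact~\ref{fact:h}.

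In this section, $A\lesssim B$ means $A\le Ck^CB$, and $O(\cdot)$ hides absolute constants. Since $\Err_d(f)\le1$, we may assume that $d$ exceeds a large absolute constant. We write $N,N'$ for independent standard normal variables and $H_\tau q(x)=\E q(x+\sqrt{2\tau}N)$ for the heat semigroup on $\R$. Set
\[
\delta=d^{-1/20},\qquad\kappa=\delta^{2/3},\qquad M=\kappa^{-1/4},\qquad\beta=M^{-1/3}=d^{-1/360},\qquad\lambda=\sqrt2(1-\beta).
\]

\subsection{Signed distances from a random circle}
Let $f$ be locally constant outside $\{Q=0\}$, where $\deg Q\le k$. We may take $Q$ square-free, so that $\{Q=0,\nabla Q=0\}$ has codimension at least two. Let $Z=\{Q=0,\nabla Q\ne0\}$ and $v=\nabla Q/|\nabla Q|$. Near each $z\in Z$ we have $f=\text{const}+\sigma(z)\sign Q$ off $Z$, where $\sigma:Z\to\{0,\pm1\}$ is locally constant. Hence
\[
\Per(f)=\int_Z|\sigma|\varphi\,d\cH^{n-1}\le S:=\int_Z\varphi\,d\cH^{n-1}.
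\]
Following~\cite{Kane}, take independent $X,Y\sim\mathcal N_n$ and put $X_\theta=\cos\theta\,X+\sin\theta\,Y$ and $X'_\theta=\partial_\theta X_\theta$. Call $\theta\in(-\pi,\pi]$ a \emph{root} if $Q(X_\theta)=0$. The map that recovers $(X,Y)$ from $(\theta,X_\theta,X'_\theta)\in(-\pi,\pi]\times Z\times\R^n$ has Jacobian $|\langle v(X_\theta),X'_\theta\rangle|$. By the area formula and the codimension bound, almost surely all roots are simple, and for $F\ge0$,
\begin{equation}\label{eq:rice}
\E\sum_{\theta\text{ root}}F(\theta,X_\theta,X'_\theta)=\int_{-\pi}^\pi\int_Z\E\big[|\langle v(z),Y\rangle|\,F(\theta,z,Y)\big]\varphi(z)\,d\cH^{n-1}(z)\,d\theta .
\end{equation}
There are at most $2k$ roots, so $F=1$ gives Kane's bound
\begin{equation}\label{eq:kane}
\Per(f)\le S\le k/\sqrt{2\pi}.
\end{equation}

To label the roots, take an independent standard Gaussian $\zeta\in\R^2=\mathbb C$. List the roots as $\theta_1,\theta_2,\dots$ in cyclic order starting from $\arg\zeta$. We regard $f(X)$ as a function of $\omega=(X,Y,\zeta)\sim\mathcal N_{2n+2}$, and define
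\[
\sigma_j=\sigma(X_{\theta_j}),\qquad a_j=\langle v(X_{\theta_j}),X'_{\theta_j}\rangle,\qquad s_j=-a_j\theta_j,\qquad
\cS q(\omega)=\sum_j\sigma_j\,q(\sqrt d\,s_j).
\]
Terms indexed by a root that does not exist are zero. Substituting $s=-a\theta$ in~\eqref{eq:rice} gives
\begin{equation}\label{eq:dens}
\E\sum_j|\sigma_j|F(s_j)=\Per(f)\int_\R F(s)\,\Pb(\pi|N|\ge|s|)\,ds,
\qquad\text{so}\qquad\sqrt d\,\|\cS q\|_1\le\Per(f)\int_\R|q| .
\end{equation}

\subsection{The effect of noise}
Let $\tilde\omega=(\tilde X,\tilde Y,\tilde\zeta)$ be an independent copy of $\omega$, and put $\omega_\alpha=\cos\alpha\,\omega+\sin\alpha\,\tilde\omega$. The circle belonging to $\omega_\alpha$ is $X_{\theta,\alpha}=\cos\alpha\,X_\theta+\sin\alpha\,\tilde X_\theta$. For $0<t\le(\log d)/d$, let
\[
\alpha_t=\arccos e^{-t}=\sqrt{2t}\,(1+O(t))\le\delta^9,\qquad\text{so that}\quad P_tu(\omega)=\E[u(\omega_{\alpha_t})\mid\omega].
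\]
Put $b_j=\langle v(X_{\theta_j}),\tilde X_{\theta_j}\rangle$. Given $\omega$, each $b_j$ is standard normal. So~\eqref{eq:rice} gives
\begin{equation}\label{eq:ab}
\E\sum_jF(a_j,b_j)=2\pi S\,\E\big[|N|\,F(N,N')\big].
\end{equation}

Apply the rotation $(X,Y,\zeta)\mapsto(X_\vartheta,X'_\vartheta,e^{-i\vartheta}\zeta)$ to both $\omega$ and $\tilde\omega$. This preserves their joint law, the labels, and $\sigma_j,a_j,b_j$. It shifts every root of every $\omega_\alpha$ by $-\vartheta$. Call an event \emph{invariant} if all these rotations preserve it. Averaging over $\vartheta$ shows:
\begin{equation}\label{eq:cond}
\text{given the invariant events, $\theta_j$ is uniform and $s_j$ has density at most $1/(2\pi|a_j|)$.}
\end{equation}

\begin{lemma}\label{lem:good}
For $0<t\le(\log d)/d$, there is an invariant event $\cG$ with
\begin{equation}\label{eq:bad}
\E\Big[\one_{\cG^c}\sum_j\frac{1+|b_j|}{|a_j|}\Big]\lesssim\kappa
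\end{equation}
on which the following holds. We have $|a_j|\ge\delta$ and $|b_j|\le1/\delta$. For $\alpha\in[0,\alpha_t]$, the roots of $\omega_\alpha$ are simple, and are given modulo $2\pi$ by continuous functions $\theta_j(\alpha)$ with $|\theta_j(\alpha)-\theta_j|<1$. They keep their labels and the values $\sigma_j$. Moreover,
\begin{equation}\label{eq:move}
a_j(\omega_\alpha)=(1+O(\delta^4))\,a_j,\qquad
\Delta_j:=-a_j\big(\theta_j(\alpha_t)-\theta_j\big)=\sqrt{2t}\,\big(b_j+O(\delta^3)\big).
\end{equation}
\end{lemma}

\begin{proof}
The functions $T=Q(X_{\theta,\alpha})$ and $D=|\nabla Q(X_{\theta,\alpha})|^2$ are polynomials of degree $O(k)$ in the four variables $\cos\theta,\sin\theta,\cos\alpha,\sin\alpha$, whatever the value of $n$. A subset of $\R^4$ defined by $O(1)$ polynomial equations and inequalities of degree $O(k)$ has $\lesssim1$ connected components~\cite[Chapter 7]{BPR}. We use this twice.

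Call $\alpha$ \emph{exceptional} if some $\theta$ with $T=0$ has $\partial_\theta T=0$ or $\operatorname{Im}(e^{-i\theta}\zeta_\alpha)=0$, where $\zeta_\alpha$ is the last component of $\omega_\alpha$. The exceptional set has $\lesssim1$ components. Almost surely it is null, by Fubini's theorem, and so it consists of $\lesssim1$ points.

Next, consider $a=\partial_\theta T/\sqrt D$ and $b=\partial_\alpha T/\sqrt D$ on the smooth curve $\{T=0,\partial_\theta T\ne0\}$ in the torus. At $(\theta_j,0)$ they equal $a_j$ and $b_j$. By Sard's theorem almost all their level sets are discrete, and hence have $\lesssim1$ points. Integrating over the levels shows that $\arctan a$ and $\arctan b$ have total variation $\lesssim1$ along the curve.

The process $(\omega_\alpha)$ is stationary. So the expected number of exceptional $\alpha\in[0,\alpha_t]$ is $\lesssim\alpha_t$, and so are the expected variations over the part of the curve with $\alpha\in[0,\alpha_t]$. Let $\cG$ be the event that
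\begin{enumerate}
\item[(i)] no $\alpha\in[0,\alpha_t]$ is exceptional;
\item[(ii)] $\delta\le|a_j|\le1/\delta$ and $|b_j|\le1/\delta$ for all $j$;
\item[(iii)] along each branch $(\theta_j(\alpha),\alpha)$ with $\alpha\in[0,\alpha_t]$, we have $|a-a_j|\le\delta^5$ and $|b-b_j|\le\delta^5$.
\end{enumerate}
Under (i), the implicit function theorem provides these branches, with $\theta_j'(\alpha)=-b/a$, and the labels and $\sigma_j$ cannot change. By (ii) and (iii), $a=(1+O(\delta^4))a_j$ and $-a_j\theta_j'(\alpha)=b_j+O(\delta^3)$. This gives all the assertions on $\cG$.

Condition (i) fails with probability $\lesssim\delta^9$. Condition (ii) fails with probability $\lesssim\delta^2$, by~\eqref{eq:ab}. If only (iii) fails, one of the two variations is $\Omega(\delta^7)$, which has probability $\lesssim\alpha_t/\delta^7\le\delta^2$. Thus $\Pb(\cG^c)\lesssim\delta^2$. By~\eqref{eq:ab} and $\E|N|^{-1/2}<\infty$, we have $\E\sum_j((1+|b_j|)/|a_j|)^{3/2}\lesssim1$. H\"older's inequality now gives~\eqref{eq:bad}.
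\end{proof}

The first consequence is that $f-P_tf$ is close to a sum of one-dimensional profiles.

\begin{lemma}\label{lem:profile}
Let $\tau=\log d$ and $r=\sign-H_\tau\sign$. Then $\sqrt d\,\|f-P_{\tau/d}f-\cS r\|_1\lesssim\sqrt\tau\,\kappa$.
\end{lemma}

\begin{proof}
Let $t=\tau/d$, and put
\[
A=f(X)-f(X_{0,\alpha_t}),\qquad B=\sum_j\sigma_j\big(\sign(s_j)-\sign(s_j+\sqrt{2t}\,b_j)\big).
\]
Their conditional expectations given $\omega$ are $f-P_tf$ and $\cS r$. So it suffices to show $\E|A-B|\lesssim\sqrt t\,\kappa$.

On $\cG$, the point $X_{0,\alpha}$ lies in $\{Q=0\}$ exactly when some $\theta_j(\alpha)$ vanishes. Near such a time, $Q(X_{0,\alpha})$ has the sign of $-a_j\theta_j(\alpha)$. Hence $f(X_{0,\alpha})-\sum_j\sigma_j\sign(-a_j\theta_j(\alpha))$ takes a single value outside these times, which are almost surely finite in number. It follows that
\[
A=\sum_j\sigma_j\big(\sign(s_j)-\sign(s_j+\Delta_j)\big)\qquad\text{almost surely on }\cG .
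\]
By~\eqref{eq:move}, the $j$-th terms of $A$ and $B$ differ only if $|s_j+\sqrt{2t}\,b_j|=O(\sqrt t\,\delta^3)$. So~\eqref{eq:cond} and~\eqref{eq:ab} give $\E[\one_\cG|A-B|]\lesssim\sqrt t\,\delta^3$.

The $j$-th term of $B$ vanishes unless $|s_j|\le\sqrt{2t}\,|b_j|$. So~\eqref{eq:cond} and~\eqref{eq:bad} give $\E[\one_{\cG^c}|B|]\lesssim\sqrt t\,\kappa$.

Finally, $|A|\le2J$, where $J$ counts the $\alpha\in[0,\alpha_t]$ with $Q(X_{0,\alpha})=0$. By~\eqref{eq:rice} for the pair $(X,\tilde X)$, and then by~\eqref{eq:ab},
\[
\E J=\alpha_tS\sqrt{2/\pi}=\E\sum_j\frac{\alpha_t|b_j|}{2\pi|a_j|}.
\]
On $\cG$, the $j$-th root sweeps an arc of length at least $|\Delta_j/a_j|$, and it contributes to $J$ if this arc contains $0$. Different roots contribute different times. By~\eqref{eq:cond},
\[
\E[\one_\cG J]\ge\E\Big[\one_\cG\sum_j\frac{|\Delta_j|}{2\pi|a_j|}\Big].
\]
Subtracting, and using~\eqref{eq:ab}, \eqref{eq:bad} and~\eqref{eq:move}, we get $\E[\one_{\cG^c}J]\lesssim\sqrt t\,\kappa$.
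\end{proof}

The second consequence is a substitute for Lemma~\ref{lem:freq}(a).

\begin{lemma}\label{lem:packet}
Let $q_\xi(x)=e^{i\xi x/2-x^2/M^2}$. If $|\xi|\le\lambda$, then $\sqrt d\,\Err_d(\cS(q_\xi^2))\lesssim\beta$.
\end{lemma}

\begin{proof}
Write $q=q_\xi$ and $u_j=\sqrt{\sigma_j}\,q(\sqrt d\,s_j)$, where $\sqrt{\sigma_j}\in\{0,1,i\}$. Then $\cS(q^2)=\sum_ju_j^2$. We claim that for $\ell=0,\dots,4$,
\begin{equation}\label{eq:corr}
\Big|\sqrt d\sum_j\E\big[\overline{u_j}\,P_{\ell/d}u_j\big]-\Per(f)\int_\R\overline q\,H_\ell q\Big|\lesssim M\kappa .
\end{equation}
For $\ell\ge1$, let $t=\ell/d$. In $\sqrt d\sum_j\E[\overline{u_j(\omega)}\,u_j(\omega_{\alpha_t})]$, replace the second factor by $\sqrt{\sigma_j}\,q(\sqrt d\,s_j+\sqrt{2\ell}\,b_j)$. Both versions have modulus at most $1$. We bound the resulting error in three cases.
\begin{itemize}
\item The event $\cG^c$ contributes $\lesssim M\kappa$, by~\eqref{eq:cond}, \eqref{eq:bad} and $\int|q|=O(M)$.
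\item The terms with $\sqrt d\,|s_j|>1/\delta$ contribute $\lesssim\int_{|x|>1/\delta}|q|\lesssim\kappa$, by~\eqref{eq:dens}.
\item In the remaining terms $\cG$ holds and $|\theta_j|<1$. So~\eqref{eq:move} gives
\[
\sqrt d\,s_j(\omega_{\alpha_t})=(1+O(\delta^4))\sqrt d\,(s_j+\Delta_j)=\sqrt d\,s_j+\sqrt{2\ell}\,b_j+O(\delta^3).
\]
As $q$ is $2$-Lipschitz, these terms contribute $\lesssim M\delta^3$, by~\eqref{eq:dens}.
\end{itemize}
After the replacement, which is not needed for $\ell=0$, formula~\eqref{eq:dens} evaluates the sum as
\[
\Per(f)\int_\R\overline{q(x)}\,H_\ell q(x)\,\big(1-O(|x|/\sqrt d)\big)\,dx .
\]
Since $M^2/\sqrt d\le M\kappa$, this proves~\eqref{eq:corr}.

Let $\nu=e^{-\xi^2/4}$. Expanding $(P_{1/d}-\nu)^4$ and applying~\eqref{eq:corr} gives
\[
\sqrt d\sum_j\|(P_{1/d}-\nu)^2u_j\|_2^2\lesssim\int_\R|(H_1-\nu)^2q|^2+M\kappa\lesssim M^{-3}.
\]
The last step is Plancherel's theorem, with $|e^{-y^2}-\nu|\le|y-\xi/2|$ and $|\hat q(y)|=\sqrt\pi Me^{-M^2(y-\xi/2)^2/4}$. On Hermite levels above $d/2$, the eigenvalues of $P_{1/d}$ are at most $e^{-1/2}\le\nu-\Omega(\beta)$. Therefore
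\[
\sqrt d\sum_j\|u_j-\Pi_{\lfloor d/2\rfloor}u_j\|_2^2\lesssim\beta^{-4}M^{-3},\qquad\text{while}\qquad\sqrt d\sum_j\|u_j\|_2^2\lesssim M
\]
by~\eqref{eq:dens}. Now~\eqref{eq:prod} and Cauchy--Schwarz give $\sqrt d\,\Err_d(\sum_ju_j^2)\lesssim\beta^{-2}M^{-1}=\beta$.
\end{proof}

\subsection{Assembling the approximation}
Take $\tau$ and $r$ from Lemma~\ref{lem:profile}, and put $h_\lambda(x)=h(\lambda x)$ and $c=r-h_\lambda$. Decompose
\[
f=P_{\tau/d}f+(f-P_{\tau/d}f-\cS r)+\cS h_\lambda+\cS c .
\]
Truncating the Hermite expansion as in~\cite{PSW} gives $\Err_d(P_{\tau/d}f)\le e^{-\tau}=1/d$. The second term is bounded by Lemma~\ref{lem:profile}. The third is the main term: by~\eqref{eq:dens} and Fact~\ref{fact:h},
\[
\sqrt d\,\|\cS h_\lambda\|_1\le\frac\pi\lambda\Per(f)=\frac\pi{\sqrt2}\Per(f)+O(k\beta).
\]
For the last term, let $c_0(x)=c(x)e^{-2x^2/M^2}$. From $\int x^2|r|=O(\tau^{3/2})$ and the decay of $h$, we get $\int|c-c_0|=O(\tau^{3/2}M^{-2}+M^{-1})$. So $\sqrt d\,\|\cS(c-c_0)\|_1\lesssim\beta$. By Fourier inversion,
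\[
c_0=\frac1{2\pi}\int\hat c(\xi)\,q_\xi^2\,d\xi,\qquad\text{where}\quad\hat c(\xi)=\frac2{i\xi}\big(m(\xi/\lambda)-e^{-\tau\xi^2}\big).
\]
We have $\int_{|\xi|\le\lambda}|\hat c|=O(\tau)$, and $\int_{|\xi|>\lambda}|\hat c|=O(1/d)$ because $\lambda\ge1$. Use Lemma~\ref{lem:packet} in the first range and $\sqrt d\,\|\cS(q_\xi^2)\|_1\lesssim M$ in the second. This gives $\sqrt d\,\Err_d(\cS c_0)\lesssim\tau\beta$. Altogether,
\[
\sqrt d\,\Err_d(f)-\frac\pi{\sqrt2}\Per(f)\lesssim\tau\beta=O(d^{-1/400}),
\]
which proves Theorem~\ref{thm:alg}.\qed

\section{Comparison with previous work}\label{sec:comp}

\subsection{Comparison to \texorpdfstring{\cite{PSW} and \cite{LMZ}}{[PSW26] and [LMZ26]}}
The polynomial used in~\cite{PSW}, adapted from~\cite{FKV}, is $\Pi_dP_tf$ with $t\approx\log(1/\e)/d$. The logarithm in~\eqref{eq:PSW} is the cost of discarding $f-P_tf$. Section~\ref{sec:alg} keeps this polynomial and approximates the discarded part too. The correction uses products of truncations, because a single truncation reproduces frequencies in $L_2$ only up to $\sqrt d$, and the sharp constant requires $\sqrt{2d}$. Lee, Mehrotra and Zampetakis~\cite{LMZ} also square a Hermite truncation. Their purpose is to obtain nonnegative approximations, and their degree is that of~\eqref{eq:PSW}.

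\subsection{Comparison to one-dimensional approximation theory}
Sharp asymptotics for $L_1$-approximation at an isolated singularity go back to Nikolskii~\cite{Nik}. Ganzburg~\cite{Gan} developed limit theorems that link weighted polynomial approximation to band-limited approximation, and we claim no novelty for Theorem~\ref{thm:main} in the case of a halfspace. Band-limited smoothing also underlies the construction of~\cite{DKN}. The threshold $\sqrt{2d}$ is the Mhaskar--Rakhmanov--Saff number of the weight $\varphi$, and Appendix~\ref{app:freq} adapts the usual potential-theoretic estimate~\cite{MS}.

\subsection{Comparison to work on surface area}
It is well known that perimeter is a limit of nonlocal energies, see for example~\cite{Dav,Her}, and~\eqref{eq:blow} is a statement of this kind. Theorem~\ref{thm:main} differs in that it concerns the best approximation, which is not given by a fixed kernel. The iteration behind Proposition~\ref{prop:unif} resembles the threshold dynamics of~\cite{MBO}. Counting the zeros of a polynomial on a random Gaussian circle is Kane's idea~\cite{Kane}. We add a second circle to follow how the zeros move under noise, and we use them as coordinates.

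\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Fix a real even Schwartz function $\psi$ with $|\psi|\le\psi(0)=1$ and $\hat\psi$ compactly supported. Below, $\gamma>0$ is chosen small and then $\Lambda$ is chosen large.

(a) Let $w_0$ be real, even and Schwartz, with $\int w_0=1$ and $\hat w_0$ supported in $(-1,1)$. Put $h_0=\sign-w_0*\sign$. By Fact~\ref{fact:h}, the function $u(x)=h((1-\gamma)x)-h_0(x)$ is odd and integrable, and $\hat u$ has compact support in $(-1,1)$. In particular, $u$ has a smooth version with bounded derivatives. For large $\Lambda$, the function $u_\Lambda=u\,\psi(\cdot/\Lambda)$ is Schwartz with spectrum in $(-1,1)$. Set $w=w_0-u_\Lambda'/2$. Then $\sign-w*\sign=h_0+u_\Lambda$, whose $L_1(\R)$-norm tends to $\pi/(1-\gamma)$ as $\Lambda\to\infty$.

(b) Let $s$ be the convolution of $\sign(\sin x)$ with a narrow even mollifier, and let $A$ be its periodic primitive of mean zero. Then $-A(0)$ is as close to $\pi/2$ as we wish. Set $g(x)=\psi(x/\Lambda)\,s((1+\gamma)x)$. For large $\Lambda$, its spectrum avoids $[-1,1]$. Integration by parts gives
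\[
\int g\cdot\sign=\frac2{1+\gamma}\Big(-A(0)-\int_0^\infty\psi'(y)\,A((1+\gamma)\Lambda y)\,dy\Big).
\]
The last integral tends to $0$ by the Riemann--Lebesgue lemma.\qed

\subsection{Proof of Lemma~\ref{lem:freq}}\label{app:freq}
(a) Let $u=e^{i\langle\xi,\cdot\rangle/2}$. By the Hermite generating function, the squared norms of the Hermite levels of $u$ form a Poisson distribution with mean $|\xi|^2/4\le(1-\eta)^2d/2$. Its mass above $d/2$ is exponentially small in $d$. Apply~\eqref{eq:prod} to $u^2$.

(b) Let $a=\sqrt{2(d+1)}$. It suffices to show that
\begin{equation}\label{eq:decay}
|\widehat{p\varphi}(\xi)|\le Ca\,e^{-(|\xi|-a)^2/2}\|p\|_1\qquad\text{for }|\xi|\ge a+1 .
\end{equation}
Conditioning on the coordinate in direction $\xi$ increases neither the degree nor the $L_1$-norm of $p$, so we may take $n=1$. On $\mathbb C\setminus[-a,a]$, choose the branch $\sqrt{z^2-a^2}\sim z$ at infinity, and put $J(z)=\int_a^z\sqrt{s^2-a^2}\,ds$. Since $J'(z)-z=-(d+1)/z+O(|z|^{-3})$, the function
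\[
F(z)=p(z)\,e^{J(z)-z^2/2}
\]
is single-valued, holomorphic off $[-a,a]$, and zero at infinity. On both sides of the cut, $\operatorname{Re}J=0$. Cauchy's formula around the cut gives $|F(x+iy)|\le\|p\|_1/y$ for $y>0$.

For real $x$ we have $\operatorname{Re}J(x)\ge(|x|-a)_+^2/2$. The maximum principle gives $|J'(z)-z|\le a$, so $\partial_y\operatorname{Re}J(x+iy)\ge-(a+y)$. Hence, for $z=x+iy$ with $y\ge1$,
\[
|p(z)e^{-z^2/2}|\le\|p\|_1\exp\big(ay+y^2/2-(|x|-a)_+^2/2\big).
\]
For $\xi\ge a+1$, shift the contour in $\int p(x)e^{-x^2/2+i\xi x}dx$ to height $y=\xi-a$. This proves~\eqref{eq:decay} at $-\xi$, and the other sign follows by reflection.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}
Let $\ell=d+1$ and consider $Q=\sum_{i=1}^N\prod_{j=1}^\ell x_{ij}$ on $\R^{N\times\ell}$, for large $N$. Negating a column negates $Q$, and every monomial of degree at most $d$ omits some column. So $\sign Q$ is orthogonal to all polynomials of degree at most $d$.

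Write $Q=\langle A,y\rangle$, where $y$ is the first column and $A_i=\prod_{j\ge2}x_{ij}$. By the coarea formula,
\[
\Per(\sign Q)=\frac1{\sqrt{2\pi}}\,\E\frac{|\nabla Q|}{|A|},
\]
where the other columns are standard Gaussian and, given them, $y$ is standard Gaussian on $A^\perp$. Each $y_i$ then has conditional variance at most $1$, so $\E|\nabla Q|^2\le\ell N$. As $N\to\infty$, we have $N/|A|^2\to1$ almost surely. By the AM--GM inequality, $\E(N/|A|^2)^2\le(\E|A_1|^{-4/N})^N$, which stays bounded. Hence $\E[N/|A|^2]\to1$. By Cauchy--Schwarz, we can choose $N$ so that $\Per(\sign Q)\le(1+1/\ell)\sqrt{\ell/(2\pi)}$.

Add a variable $x_0$, and choose $t$ with $\Pb(x_0>t)=\Gamma\sqrt{2\pi/\ell}$. Let $f_d=\sign Q$ on $\{x_0>t\}$ and $f_d=-1$ elsewhere. Then $\Per(f_d)\le(1+1/\ell)\Gamma+e^{-t^2/2}=\Gamma+o(1)$. The function $g=\one_{\{x_0>t\}}\sign Q$ is bounded by $1$ and orthogonal to all polynomials of degree at most $d$. Therefore $\Err_d(f_d)\ge\E[f_d\,g]=\Gamma\sqrt{2\pi/\ell}$.\qed

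\end{document}
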